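\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathptmx}
\usepackage{fullpage}
\usepackage{aliascnt}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newaliascnt{lemma}{theorem}
\newtheorem{lemma}[lemma]{Lemma}
\aliascntresetthe{lemma}
\newaliascnt{corollary}{theorem}
\newtheorem{corollary}[corollary]{Corollary}
\aliascntresetthe{corollary}
\theoremstyle{definition}
\newaliascnt{definition}{theorem}
\newtheorem{definition}[definition]{Definition}
\aliascntresetthe{definition}
\newaliascnt{remark}{theorem}
\newtheorem{remark}[remark]{Remark}
\aliascntresetthe{remark}

\title{\textbf{The Optimal Factors for Learning Subadditive and XOS Functions from Value Queries}}
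\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximating an unknown set function on every input from value queries is a basic problem in query learning.
For monotone subadditive functions on $n$ elements, it is known that no deterministic learner with polynomially many value queries achieves the factor $n^{1-\varepsilon}$.
We determine the best factor of randomized learners up to constants: it is $\Theta(n^{2/3}/\log^{1/3}n)$ for subadditive functions and $\Theta(\sqrt{n\log n})$ for XOS functions.
A single polynomial-time learner with $O(n\log^2n)$ queries achieves $O(n^{2/3})$ for subadditive functions, $O(\sqrt{n\log n})$ for XOS functions, and $O(\sqrt n)$ for submodular functions.
The last bound answers a question of Cohavi and Dobzinski.
The learner samples elements in proportion to their Shapley values and deletes those that are sampled often.
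\end{abstract}

\section{Introduction}
\label{sec:introduction}

A valuation on a set $V$ of $n$ elements is a monotone function $f\colon2^V\to\R_{\ge0}$ with $f(\emptyset)=0$.
A value query names a set $S$ and receives $f(S)$, so it is the real-valued form of a membership query.
To learn $f$ within a factor $\alpha$ is to output a hypothesis $g$ with $f(S)\le g(S)\le\alpha f(S)$ for all $2^n$ sets $S$.
Three nested classes of valuations are standard: the submodular ones, the XOS ones, which are the maxima of additive functions, and the subadditive ones.
For all three, adding up the values of the singletons gives the factor $n$.
Goemans, Harvey, Iwata, and Mirrokni~\cite{GHIM09} introduced the problem and learned submodular valuations within $O(\sqrt n\log n)$ from polynomially many value queries.
Svitkina and Fleischer~\cite{SF11} proved the lower bound $\Omega(\sqrt{n/\log n})$ for this class.

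For the two larger classes, value queries have appeared to be of almost no use.
Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan, and Roughgarden~\cite{BDFKNR12} achieved the factor $\widetilde O(\sqrt n)$ for subadditive valuations, but with demand queries, each of which solves an optimization problem over all sets.
They also proved that a deterministic learner with polynomially many value queries cannot achieve $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$.
That theorem does not cover randomized learners.
For them, the results known to us leave the exponent anywhere between $1/2$ and $1$, both for XOS and for subadditive valuations.
A second question concerns the number of queries.
Cohavi and Dobzinski~\cite{CD17} learned submodular valuations within $\widetilde O(\sqrt n)$ from $\widetilde O(n^{3/2})$ value queries, and asked whether $\widetilde O(n)$ value queries suffice.
We settle the first question up to constant factors, and answer the second with a randomized learner.

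\subsection{Our Results}
\label{sec:results}

From here on, all queries are value queries.
A learner may be randomized, and on every valuation of its class it must succeed with probability at least $2/3$.
Success means that the hypothesis is accurate on all sets at once.

\begin{theorem}[restated as \Cref{cor:optimal}]
\label{ithm:optimal}
The best factor achievable with polynomially many queries is
\[
\Theta\left(\frac{n^{2/3}}{\log^{1/3}n}\right)\ \text{ for subadditive valuations}
\qquad\text{and}\qquad
\Theta\left(\sqrt{n\log n}\right)\ \text{ for XOS valuations.}
\]
\end{theorem}

The lower bounds place no limit on the running time or on the size of the hypothesis.
Their constants depend only on the degree of the polynomial that bounds the number of queries.

The learner that attains the first bound of \Cref{ithm:optimal} uses exponential time between its queries.
At the price of the factor $\log^{1/3}n$ in that bound, one efficient learner serves all three classes, and it need not be told the class.

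\begin{theorem}[restated as \Cref{thm:fast}]
\label{ithm:fast}
There is a polynomial-time learner with $O(n\log^2n)$ queries whose factor is $O(n^{2/3})$ on subadditive valuations, $O(\sqrt{n\log n})$ on XOS valuations, and $O(\sqrt n)$ on submodular valuations.
Its hypothesis is described by an ordering of the elements and at most $2n+1$ values of $f$.
\end{theorem}

Any finite factor requires $n$ queries (\Cref{rem:linear}), so the number of queries is optimal up to $O(\log^2n)$.
For submodular valuations, the corresponding result of~\cite{CD17} has the factor $O(\sqrt n\log n)$ and makes $O(n^{3/2}\log^3n)$ queries.

\subsection{Our Techniques}
\label{sec:techniques}

For every set $R$, subadditivity gives $f(S)\le f(R)+\sum_{i\in S\setminus R}f(\{i\})$.
Our hypotheses are minima of such bounds.
To make them accurate, we need sets $R$ of moderate value such that every set of small value lies almost entirely inside $R$.
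We obtain these sets by deleting elements from $V$ one at a time.

To choose a deletion, we order the remaining set $R$ at random and take the element at which the value of the prefix crosses a random threshold.
Binary search finds this element, called the pivot, and its distribution is proportional to the Shapley value on $R$.
The main estimate says that a set $A$ of small value rarely contains the pivot.
For its proof, replace $f(X)$ by the gap $f(X)-f(X\setminus A)$.
The subtracted term cancels from the marginal value of every element of $A$, and the gap lies between $0$ and $f(A)$, however large $f(X)$ is.
A covariance bound then limits the total Shapley value of $A$ to $\frac\pi2\sqrt{|A|}\,f(A)$.
For XOS valuations the square root improves to a logarithm.
We delete an element only after it has been the pivot $\Theta(\log n)$ times, which permits a union bound over all sets $A$.

The last logarithmic factor for subadditive valuations comes from a different procedure.
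It grows a random set by raising the inclusion probabilities of many elements in each step.
The steps are short enough that one polynomial sample, suitably reweighted, predicts the effect of each of the exponentially many possible steps.

For the lower bounds we hide a random set $Z$ and build two valuations, one large on $Z$ and one bounded on $Z$.
On a typical query, both agree with a fixed function of the cardinality.

\subsection{Other Related Work}
\label{sec:related}

Balcan and Harvey~\cite{BH18} introduced the learning of submodular functions from random examples, where the hypothesis has to be accurate only on most of a distribution.
In that model, and for representations of polynomial size, the best factor for XOS and subadditive valuations is $\widetilde\Theta(\sqrt n)$~\cite{BCIW12,BDFKNR12}.
\v{C}ern\'y, Sychrovsk\'y, \'Uradn\'ik, and \v{C}ern\'y~\cite{CSUC26} study the choice of value queries for subadditive functions under additive error.

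Several of our steps have precedents.
Cohavi and Dobzinski~\cite{CD17} also remove elements repeatedly, guided by additive functions below $f$, which they obtain for subadditive valuations from demand queries.
The final balancing of our two terms resembles the analysis of universal set cover by Jia et~al.~\cite{JLNRS05}.
We use Owen's integral formula~\cite{Owen72} for the Shapley value~\cite{Shapley53}.
Our covariance step is the classical argument that bounds the total influence of a monotone Boolean function; see, for example,~\cite{BT96}.
The inequality for the marginal values of XOS functions appears in work on concentration~\cite{Vondrak10} and on contracts~\cite{DEFK23}, and the bound for a random half of a set appears in~\cite{Feige09}.
Hiding a random set behind a symmetric function is the method of the lower bounds in~\cite{GHIM09,MSV08,SF11}.

\subsection{Discussion}
\label{sec:discussion}

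Every subadditive valuation is within a factor $O(\log n)$ of an XOS valuation~\cite{Dobzinski07,BR11}, and so the two classes behave alike in the models above.
\Cref{ithm:optimal} shows that value queries separate them by a polynomial factor.
Together with~\cite{BDFKNR12}, it also separates randomized from deterministic learners by a polynomial factor.

The hypothesis of \Cref{ithm:fast} is a minimum of at most $n+1$ affine functions with nonnegative coefficients.
Minimizing it over any family of sets therefore takes at most $n+1$ linear minimizations over that family, and the result minimizes $f$ within the same factor.

\subsection{Open Problems}
\label{sec:open}

\paragraph{Running time.}

We do not know whether the factor $O(n^{2/3}/\log^{1/3}n)$ can be reached in polynomial time.
The only slow step of our learner is a search over the possible next moves.

\paragraph{Fewer queries and fewer rounds.}

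Our bounds on the number of queries needed for the factors of \Cref{ithm:fast} are $n$ and $O(n\log^2n)$.
The learner is also sequential, and it would be useful to know the best factor with polylogarithmically many rounds of queries.

\phantomsection\addcontentsline{toc}{subsection}{AI Disclosure}
\subsection*{AI Disclosure}

An AI system developed the proofs and wrote this manuscript.
The arguments have not been checked by a human reader or by a proof assistant.

\subsection{Paper Organization}
\label{sec:organization}

The classes and the learning model are defined in \Cref{sec:preliminaries}.
We prove \Cref{ithm:fast} in \Cref{sec:fast} and sharpen its subadditive case in \Cref{sec:sharp}.
The lower bounds of \Cref{sec:lower} complete the proof of \Cref{ithm:optimal}.

\section{Preliminaries}
\label{sec:preliminaries}

Here we define the three classes, the learning model, and the form shared by all our hypotheses.
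The ground set $V$ has $n\ge2$ elements.
For a vector $a$ indexed by elements, write $a(S)=\sum_{i\in S}a_i$.
We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$, and $H_s=1+\frac12+\dots+\frac1s$.

\begin{definition}[Classes of valuations]
\label{def:classes}
A \emph{valuation} is a function $f\colon2^V\to\R_{\ge0}$ with $f(\emptyset)=0$ and with $f(S)\le f(T)$ whenever $S\subseteq T$.
\begin{enumerate}
\item It is \emph{subadditive} if $f(S\cup T)\le f(S)+f(T)$ for all $S$ and $T$.
\item It is \emph{XOS} if for every $S$ there is a vector $a\in\R_{\ge0}^V$ with $a(S)=f(S)$ and with $a(T)\le f(T)$ for all $T$.
Such a vector is a \emph{clause} for $S$.
\item It is \emph{submodular} if $f(T+i)-f(T)\le f(S+i)-f(S)$ whenever $S\subseteq T$ and $i\notin T$.
\end{enumerate}
\end{definition}

Every XOS valuation is subadditive, and the maximum of two XOS valuations is XOS.
A nondecreasing concave function of $|S|$ that vanishes at $0$ is a submodular valuation.
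The following fact of Edmonds~\cite{Edmonds70} shows that submodular valuations are XOS.

\begin{lemma}[Greedy clauses]
\label{lem:greedy}
Let $f$ be a submodular valuation, order a set $S$, and let $P_i$ be the set of predecessors of $i\in S$.
Put $a_i=f(P_i+i)-f(P_i)$ for $i\in S$, and $a_i=0$ for $i\notin S$.
Then $a(T)\le f(T)$ for every $T$, with equality when $T$ is a prefix of the ordering.
\end{lemma}

\begin{proof}
For $i\in T\cap S$, submodularity gives $a_i\le f((P_i\cap T)+i)-f(P_i\cap T)$.
These bounds telescope to $f(T\cap S)\le f(T)$.
For a prefix, the numbers $a_i$ themselves telescope to $f(T)$.
\end{proof}

\begin{definition}[Learning from value queries]
\label{def:learning}
A \emph{learner} is a randomized algorithm that adaptively queries values $f(S)$ and outputs a function $g\colon2^V\to\R$.
It has \emph{factor} $\alpha$ on a class if, for every $f$ in the class, with probability at least $2/3$,
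\[
f(S)\le g(S)\le\alpha f(S)\qquad\text{for all }S\subseteq V.
\]
\end{definition}

In running times, an arithmetic operation on the answers and a draw of a uniform random number each count as one step.

For a nonempty family $\mathcal R$ of subsets of $V$, define
\begin{equation}\label{eq:hypothesis}
g_{\mathcal R}(S)=\min_{R\in\mathcal R}\left(f(R)+\sum_{i\in S\setminus R}f(\{i\})\right).
\end{equation}
This function is known after $|\mathcal R|+n$ queries.
If $f$ is a subadditive valuation, then for every $S$ and every $R\in\mathcal R$,
\begin{equation}\label{eq:sandwich}
f(S)\le g_{\mathcal R}(S)\le f(R)+|S\setminus R|\,f(S).
\end{equation}
The first inequality holds because any member of $\mathcal R$, together with the remaining singletons of $S$, covers $S$.
The second holds because $f(\{i\})\le f(S)$ for $i\in S$.

\section{A Learner with a Nearly Linear Number of Queries}
\label{sec:fast}

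This section describes the learner of \Cref{ithm:fast} and bounds its factor.
All of its randomness is in the following sampling step.

\begin{definition}[Pivot]
\label{def:pivot}
Let $R\subseteq V$ with $f(R)>0$.
Choose a uniformly random ordering of $R$ and, independently, a uniformly random $\theta\in(0,f(R)]$.
Let $P_i$ be the set of predecessors of $i$.
The \emph{pivot} of $R$ is the unique element $i\in R$ with $f(P_i)<\theta\le f(P_i+i)$.
\end{definition}

The values of the prefixes are nondecreasing, so once $f(R)$ is known, binary search finds the pivot with at most $\lceil\log_2n\rceil$ queries.
The pivot equals $i$ with probability $\varphi^R_i/f(R)$, where
\[
\varphi^R_i=\E\left[f(P_i+i)-f(P_i)\right]
\]
is the Shapley value of $i$ in $R$.

\begin{definition}[Deletion learner]
\label{def:deletion}
Given $\delta\in(0,1)$, put $K=\lceil\log_2(2n/\delta)\rceil$.
Start with $R=V$, and give every element a counter equal to $0$.
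While $f(R)>0$, repeat the following two steps.
\begin{enumerate}
\item Draw a pivot $i$ of $R$ with fresh randomness, and add $1$ to the counter of $i$.
\item If this counter has reached $K$, delete $i$ from $R$.
\end{enumerate}
Let $V=R_0\supset R_1\supset\dots\supset R_r$ be the successive values of $R$, so that $f(R_r)=0$.
Output $g=g_{\mathcal R}$ for $\mathcal R=\{R_0,\ldots,R_r\}$.
\end{definition}

No counter exceeds $K$, so the learner stops after at most $nK$ draws.

\begin{theorem}[restatement of \Cref{ithm:fast}]
\label{thm:fast}
The deletion learner makes at most $nK\lceil\log_2n\rceil+2n+1$ queries and runs in time polynomial in $n$ and $\log(1/\delta)$.
With probability at least $1-\delta$, its output satisfies $f(S)\le g(S)\le\alpha f(S)$ for all $S\subseteq V$, where
\[
\alpha=
\begin{cases}
12\,n^{2/3} & \text{if $f$ is subadditive,}\\
8\sqrt{nH_n} & \text{if $f$ is XOS,}\\
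8\sqrt n & \text{if $f$ is submodular.}
\end{cases}
\]
\end{theorem}

The three cases differ only in one nondecreasing function.
For integers $s\ge1$, put
\[
\rho(s)=
\begin{cases}
\frac\pi2\sqrt s & \text{in the subadditive case,}\\
H_s & \text{in the XOS case,}\\
1 & \text{in the submodular case.}
\end{cases}
\]
The proof rests on two lemmas, of which the first concerns a single draw.

\begin{lemma}[Shapley value of a set]
\label{lem:shapley}
In each of the three cases, $\varphi^R(A)\le\rho(|A|)\,f(A)$ for every nonempty $A\subseteq R$.
\end{lemma}

\begin{proof}
Put $s=|A|$.

\emph{An integral formula.}
For $p\in(0,1)$, let $X$ contain each element of $R$ independently with probability $p$, and put
\[
\mu_i(p)=\E\left[f(X+i)-f(X-i)\right].
\]
Generate the ordering of $R$ by giving its elements independent uniform arrival times in $(0,1)$.
Given that $i$ arrives at time $p$, the set $P_i$ is distributed as $X-i$.
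Therefore
\begin{equation}\label{eq:owen}
\varphi^R(A)=\int_0^1\sum_{i\in A}\mu_i(p)\,dp.
\end{equation}

\emph{Subadditive valuations.}
Define the gap $D(X)=f(X)-f(X\setminus A)$.
Monotonicity and subadditivity give $0\le D(X)\le f(X\cap A)\le f(A)$.
So the standard deviation of $D(X)$ is at most $f(A)/2$.
For $i\in A$, the sets $(X+i)\setminus A$ and $(X-i)\setminus A$ are equal, and hence
\[
\mu_i(p)=\E\left[D(X+i)-D(X-i)\right]=\frac{\Cov\left(D(X),\one[i\in X]\right)}{p(1-p)}.
\]
The second equality uses that the event $i\in X$ is independent of $X-i$.
Sum over $i\in A$ and apply the Cauchy--Schwarz inequality.
Since $|X\cap A|$ has variance $sp(1-p)$,
\[
\sum_{i\in A}\mu_i(p)=\frac{\Cov\left(D(X),|X\cap A|\right)}{p(1-p)}\le\frac{f(A)\sqrt s}{2\sqrt{p(1-p)}}.
\]
The integral of $1/\sqrt{p(1-p)}$ over $(0,1)$ is $\pi$, so \Cref{eq:owen} gives the claim.

\emph{XOS valuations.}
Fix an outcome of $X$, and let $a$ be a clause for $X$.
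For $i\in X$ we have $f(X)-f(X-i)\le a(X)-a(X-i)=a_i$.
Therefore
\[
\sum_{i\in X\cap A}\left(f(X)-f(X-i)\right)\le a(X\cap A)\le f(X\cap A)\le f(A)\,\one[X\cap A\ne\emptyset].
\]
The expectation of the left side is $p\sum_{i\in A}\mu_i(p)$.
By \Cref{eq:owen},
\[
\varphi^R(A)\le f(A)\int_0^1\frac{1-(1-p)^s}{p}\,dp=f(A)\sum_{k=0}^{s-1}\int_0^1(1-p)^k\,dp=H_s\,f(A).
\]

\emph{Submodular valuations.}
By \Cref{lem:greedy}, the sum $\sum_{i\in A}(f(P_i+i)-f(P_i))$ is at most $f(A)$ for every ordering of $R$.
Taking the expectation gives the claim.
\end{proof}

The second lemma concerns the whole run.
It says that a set of small value is not deleted completely while the remaining set still has a large value.

\begin{lemma}[Deleted sets]
\label{lem:deleted}
With probability at least $1-\delta$, the following holds for every $j\in\{0,\ldots,r\}$ and every nonempty $A\subseteq V\setminus R_j$:
\begin{equation}\label{eq:deleted}
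f(R_j)\le\frac{6n\,\rho(|A|)}{|A|}\,f(A).
\end{equation}
\end{lemma}

\begin{proof}
Fix a nonempty set $A\subseteq V$ before the run, put $s=|A|$, and let $\tau$ be the right side of \Cref{eq:deleted}.
For $1\le t\le nK$, let $E_t$ be the event that the $t$th draw takes place, that the current set $R$ at this draw satisfies $f(R)>\tau$, and that the pivot lies in $A$.

Condition on everything before the $t$th draw, which determines $R$.
The event $E_t$ is impossible unless $f(R)>\tau$ and $A\cap R\ne\emptyset$.
In that case, \Cref{lem:shapley} and the monotonicity of $\rho$ and $f$ bound its conditional probability by
\[
\frac{\varphi^R(A\cap R)}{f(R)}\le\frac{\rho(s)f(A)}{f(R)}\le\frac{s}{6n}.
\]
Hence any given $Ks$ of the events $E_t$ all occur with probability at most $(s/6n)^{Ks}$.

Suppose that $A\subseteq V\setminus R_j$ and $f(R_j)>\tau$ for some $j$.
Every element of $A$ was then the pivot $K$ times before $R_j$ was formed.
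At each of these draws the current set contained $R_j$, so its value exceeded $\tau$.
Thus at least $Ks$ of the events $E_t$ occurred.
The probability of this is at most
\[
\binom{nK}{Ks}\left(\frac{s}{6n}\right)^{Ks}\le\left(\frac{en}{s}\cdot\frac{s}{6n}\right)^{Ks}\le2^{-Ks}.
\]
Summing over all nonempty sets $A$ and using $n2^{-K}\le\delta/2$ bounds the probability of failure by
\[
\left(1+2^{-K}\right)^n-1\le e^{\delta/2}-1\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \Cref{thm:fast}]
\emph{Cost.}
There are at most $nK$ draws, each with one random ordering and at most $\lceil\log_2n\rceil$ queries.
The only other queries are the $n$ singletons and the at most $n+1$ sets $R_j$.
Their values and the order of the deletions describe $g$.

\emph{A bound for every $s$.}
Assume the conclusion of \Cref{lem:deleted}, and fix a set $S$ and an integer $s\ge1$.
By \Cref{eq:sandwich}, $f(S)\le g(S)$.
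We show
\begin{equation}\label{eq:tradeoff}
g(S)\le\left(s+\frac{6n\,\rho(s)}{s}\right)f(S).
\end{equation}
If $|S\setminus R_r|\le s$, this follows from \Cref{eq:sandwich} with $R=R_r$, because $f(R_r)=0$.
Otherwise, the numbers $|S\setminus R_j|$ start at $0$ and grow in steps of at most $1$, so $|S\setminus R_j|=s$ for some $j$.
Apply \Cref{eq:deleted} to $A=S\setminus R_j$, and note that $f(A)\le f(S)$.
Then \Cref{eq:sandwich} with $R=R_j$ gives \Cref{eq:tradeoff}.

\emph{The choice of $s$.}
In the subadditive case the factor in \Cref{eq:tradeoff} is $s+3\pi n/\sqrt s$.
For $s=\lceil n^{2/3}\rceil$ it is at most $(2+3\pi)n^{2/3}\le12n^{2/3}$.
In the XOS case take $s=\lceil\sqrt{nH_n}\rceil$.
Then $s\le n$, so $H_s\le H_n$, and the factor is at most $(2+6)\sqrt{nH_n}$.
In the submodular case, $s=\lceil\sqrt n\rceil$ gives at most $(2+6)\sqrt n$.
\end{proof}

\begin{remark}[A linear number of queries is necessary]
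\label{rem:linear}
For $Z\subseteq V$, the valuation $f_Z(S)=\one[S\cap Z\ne\emptyset]$ is submodular, and any hypothesis within a finite factor of $f_Z$ determines $Z$.
Once its random choices are fixed, a learner with $Q$ queries has at most $2^Q$ outputs on these valuations.
For a uniformly random $Z$ it therefore succeeds with probability at most $2^{Q-n}$, which is below $2/3$ unless $Q\ge n$.
\end{remark}

\section{A Sharper Factor for Subadditive Valuations}
\label{sec:sharp}

We now gain the factor $\log^{1/3}n$ over \Cref{thm:fast}, with more queries and without a bound on the running time.
In this section $f$ is a subadditive valuation, $n$ is sufficiently large, and
\[
N=\frac{n^{2/3}}{(\ln n)^{1/3}},\qquad s=\lceil N\rceil,\qquad \ell=\left\lceil\sqrt{s/\ln n}\right\rceil.
\]

\begin{theorem}
\label{thm:sharp}
There is a learner with polynomially many queries and factor $43N$ on subadditive valuations.
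\end{theorem}

The learner treats one scale $\tau>0$ at a time.
For each scale it finds a set of value $O(N\tau)$ that misses fewer than $s$ elements of every set of value at most $\tau$.

\begin{definition}[Levels and moves]
\label{def:levels}
Fix $\tau>0$, and let $U=\{i\in V: f(\{i\})\le\tau\}$.
For a vector of levels $t\in\{1,\ldots,\ell\}^U$, let $X_t\subseteq U$ contain each $i$ independently with probability $t_i^2/(2\ell^2)$, and put $\Phi(t)=\E f(X_t)$.
A \emph{move} at $t$ is a set $A\subseteq U$ with $|A|=s$ and with $t_i<\ell$ for all $i\in A$.
It leads to the vector $t+\one_A$.
\end{definition}

The probabilities grow quadratically with the level so that every move changes the distribution by a comparable amount.
This is what allows one sample to evaluate all moves.

\begin{lemma}[Evaluating all moves]
\label{lem:estimate}
Given $t$, one can use $O(n^{12})$ queries to compute estimates of $\Phi(t)$ and of $\Phi(t+\one_A)$ for all moves $A$ at $t$.
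With probability at least $1-e^{-n}$, all these estimates have error at most $\tau$.
\end{lemma}

\begin{proof}
Let $A$ be a move or the empty set, and for $X\subseteq U$ put
\[
W_A(X)=\frac{\Pr[X_{t+\one_A}=X]}{\Pr[X_t=X]}.
\]
The denominator is positive, and computing $W_A(X)$ takes no query.
The random variable $f(X_t)W_A(X_t)$ has mean $\Phi(t+\one_A)$.

For $i\in A$, let $x_i$ and $y_i$ be the inclusion probabilities of $i$ before and after the move.
Then
\[
y_i-x_i=\frac{2t_i+1}{2\ell^2}\le\frac{3t_i}{2\ell^2}
\qquad\text{and}\qquad
x_i(1-x_i)\ge\frac{x_i}{2}=\frac{t_i^2}{4\ell^2}.
\]
By independence and the choice of $\ell$,
\[
\E\left[W_A(X_t)^2\right]=\prod_{i\in A}\left(1+\frac{(y_i-x_i)^2}{x_i(1-x_i)}\right)\le\left(1+\frac{9}{\ell^2}\right)^s\le n^9.
\]
Since $0\le f(X_t)\le n\tau$, the variance of $f(X_t)W_A(X_t)$ is at most $n^{11}\tau^2$.

Draw $16n+1$ groups of $4n^{11}$ independent copies of $X_t$, and query $f$ on all of them.
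For each $A$, average $f(X)W_A(X)$ over each group, and take the median of the averages.
By Chebyshev's inequality, an average has error above $\tau$ with probability at most $1/4$.
By Hoeffding's inequality, the median has error above $\tau$ with probability at most $e^{-2n}$.
The same queries serve all of the at most $2^n$ sets $A$, and $2^ne^{-2n}\le e^{-n}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:sharp}]
\emph{One scale.}
Fix $\tau>0$, and start with all levels equal to $1$.
In each round, apply \Cref{lem:estimate} with fresh samples.
If some move has an estimated increase of $\Phi$ of at most $3\tau$, make such a move.
Otherwise stop, and return $R_\tau=\{i\in U:t_i=\ell\}$.
Each move raises the sum of the levels by $s$, so there are at most $n\ell/s\le n$ moves.
Assume for now that every estimate has error at most $\tau$.

\emph{The value of the returned set.}
At the start, subadditivity gives $\Phi(t)\le\tau\,\E|X_t|\le\tau n/(2\ell^2)$.
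Each move increases $\Phi$ by at most $5\tau$.
At the end, $X_t\cap R_\tau$ is a uniformly random subset of $R_\tau$, so it has the same distribution as $R_\tau\setminus X_t$.
Therefore
\[
f(R_\tau)\le\E f(X_t\cap R_\tau)+\E f(R_\tau\setminus X_t)\le2\Phi(t)\le\left(\frac{n}{\ell^2}+\frac{10n\ell}{s}\right)\tau.
\]
For large $n$ we have $n/\ell^2\le n\ln n/N\le N$ and $\ell\le2\sqrt{s/\ln n}$.
The latter gives $10n\ell/s\le20n/\sqrt{N\ln n}=20N$.
Hence $f(R_\tau)\le21N\tau$.

\emph{Sets of small value.}
Let $f(S)\le\tau$, so that $S\subseteq U$.
We claim that $|S\setminus R_\tau|<s$.
If not, then $S\setminus R_\tau$ contains a move $A$ at the final vector $t$, and $f(A)\le\tau$.
Couple $X_t$ and $X_{t+\one_A}$ so that they agree outside $A$.
Then $f(X_{t+\one_A})\le f(X_t)+f(A)$, so the move increases $\Phi$ by at most $\tau$.
Its estimated increase is at most $3\tau$, and the procedure would not have stopped.
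This proves the claim, and so $|S\setminus R_\tau|\le N$.

\emph{All scales.}
Run the procedure for every positive $\tau$ of the form $2^kf(\{i\})$, with $i\in V$ and $k\in\{0,\ldots,\lceil\log_2n\rceil\}$.
Let $\mathcal R$ consist of the returned sets and the empty set, and output $g_{\mathcal R}$.
There are $O(n^2\log n)$ rounds in total.
So the number of queries is polynomial, and all estimates are accurate with probability $1-o(1)$.

If $f(S)=0$, then \Cref{eq:sandwich} with $R=\emptyset$ gives $g_{\mathcal R}(S)=0$.
Otherwise, an element $i\in S$ of largest value satisfies $f(\{i\})\le f(S)\le nf(\{i\})$.
So one of the scales satisfies $f(S)\le\tau\le2f(S)$.
For this scale, \Cref{eq:sandwich} gives
\[
f(S)\le g_{\mathcal R}(S)\le21N\tau+Nf(S)\le43Nf(S).\qedhere
\]
\end{proof}

\section{The Matching Lower Bounds}
\label{sec:lower}

It remains to show that the XOS factor of \Cref{thm:fast} and the subadditive factor of \Cref{thm:sharp} cannot be improved.

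\begin{theorem}
\label{thm:lower}
For every integer $c\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$.
Every learner with at most $n^c$ queries has factor at least $\gamma\sqrt{n\ln n}$ on XOS valuations, and at least $\gamma\,n^{2/3}/(\ln n)^{1/3}$ on subadditive valuations.
\end{theorem}

Both bounds use the same hidden set.
Fix $c$, let $n$ be large in terms of $c$, and put
\[
L=\lceil(c+1)\ln n\rceil,\qquad b=4(c+1),\qquad u(k)=\min(k,2L).
\]
For a density $q$ with $n^{-1/2}\le q\le n^{-1/3}$, let $Z$ contain each element of $V$ independently with probability $q$.

\begin{definition}[Typical sets]
\label{def:typical}
Let $S\subseteq V$, and put $k=|S|$ and $z=|S\cap Z|$.
The set $S$ is \emph{typical} for $Z$ if
\[
|z-qk|\le\sqrt{2qkL}+L\qquad\text{and}\qquad u(k)-u(k-z)\le b.
\]
\end{definition}

Since $\sqrt{2qkL}\le qk+L/2$, every typical set satisfies
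\begin{equation}\label{eq:typical}
z\le2qk+2L.
\end{equation}

\begin{lemma}[A fixed set is typical]
\label{lem:typical}
Every fixed set $S$ is typical for $Z$ with probability at least $1-3n^{-c-1}$.
\end{lemma}

\begin{proof}
The variable $z$ is binomial, with mean $qk$ and variance at most $qk$.
The number $y=\sqrt{2qkL}+L$ satisfies $y^2\ge2L(qk+y/3)$.
By Bernstein's inequality, the first condition therefore fails with probability at most $2e^{-L}\le2n^{-c-1}$.

For the second condition, fix a subset $S_0\subseteq S$ of size $u(k)$.
The size of $S_0\setminus Z$ is at most $k-z$ and at most $2L$, so it is at most $u(k-z)$.
Hence $u(k)-u(k-z)\le|S_0\cap Z|$.
For large $n$ we have $2Lq\le n^{-1/4}$, and so $\Pr[|S_0\cap Z|\ge b]\le(2Lq)^b\le n^{-c-1}$.
\end{proof}

The next lemma supplies the valuation that is large on $Z$.
It reduces each lower bound to the construction of a valuation that is small on $Z$.

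\begin{lemma}[Indistinguishable valuations]
\label{lem:pair}
Let $\mathcal C$ be a class of valuations that contains all XOS valuations, and let $\beta>0$.
Let $f_0$ be a submodular valuation, not depending on $Z$, with $f_0(S)\ge u(|S|)+2q|S|$ for all $S$.
Suppose that for every $Z$ there is $f_Z^-\in\mathcal C$ that satisfies $f_Z^-(Z)\le\beta$ and agrees with $f_0$ on all sets typical for $Z$.
Then every learner with at most $n^c$ queries has factor at least $qn/(2\beta)$ on $\mathcal C$.
\end{lemma}

\begin{proof}
Put $f_Z^+(S)=\max(f_0(S),|S\cap Z|)$.
This valuation is XOS, and $f_Z^+(Z)\ge|Z|$.
It also agrees with $f_0$ on typical sets.
Indeed, if $k\le2L$, then $z\le k=u(k)$, and if $k>2L$, then $z\le u(k)+2qk$ by \Cref{eq:typical}.

Suppose that a learner has factor $\alpha<qn/(2\beta)$.
Run it on $f_0$, $f_Z^+$ and $f_Z^-$ with the same random choices, independent of $Z$.
Its queries in the run on $f_0$ are independent of $Z$.
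By \Cref{lem:typical}, they are all typical except with probability $3/n$.
By Chebyshev's inequality, $|Z|\ge qn/2$ except with probability $4/(qn)\le4/\sqrt n$.

When both events hold, the three runs receive the same answers and output the same hypothesis $g$.
Success on $f_Z^+$ requires $g(Z)\ge qn/2$, and success on $f_Z^-$ requires $g(Z)\le\alpha\beta<qn/2$.
So the runs on $f_Z^+$ and $f_Z^-$ both succeed with probability at most $3/n+4/\sqrt n$.
But each of them succeeds with probability at least $2/3$, so both succeed with probability at least $1/3$.
This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:lower}]
As before, $k=|S|$ and $z=|S\cap Z|$.

\emph{The XOS construction.}
Take $q=\sqrt{(\ln n)/n}$, $M=n^{3/4}$ and $\beta=b+32$, and define
\[
w(k)=\frac8q\ln\left(1+\frac kM\right),\qquad
f_0(S)=u(k)+w(k),\qquad
f_Z^-(S)=\min\left(f_0(S),\,f_0(S\setminus Z)+\beta\right).
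\]
The functions $u$ and $w$ are nondecreasing and concave and vanish at $0$, so $f_0$ is a submodular valuation.
Moreover $w(n)\ge(8/q)\cdot\frac14\ln n=2qn$, and concavity gives $w(k)\ge2qk$ for $0\le k\le n$.
Thus $f_0$ is as required in \Cref{lem:pair}.
Also $f_Z^-$ is a valuation, and $f_Z^-(Z)\le\beta$.

\emph{The valuation $f_Z^-$ is XOS.}
Fix $S$, order it with the elements of $S\setminus Z$ first, and let $a$ be the vector of \Cref{lem:greedy} for $f_0$.
Then $a(S\setminus Z)=f_0(S\setminus Z)$ and $a(Z)=f_0(S)-f_0(S\setminus Z)$.
If $a(Z)>\beta$, scale down the entries in $Z$ so that they sum to $\beta$.
In both cases the resulting vector $a'$ satisfies $a'(S)=f_Z^-(S)$.
For every set $T$,
\[
a'(T)\le a(T)\le f_0(T)\qquad\text{and}\qquad a'(T)\le a(T\setminus Z)+\beta\le f_0(T\setminus Z)+\beta.
\]
Hence $a'(T)\le f_Z^-(T)$, and $a'$ is a clause for $S$.

\emph{Agreement in the XOS construction.}
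Let $S$ be typical.
For large $n$ we have $L\le qM$ and $q\le1/4$.
So \Cref{eq:typical} gives $z\le2q(M+k)$, and
\[
w(k)-w(k-z)=\frac8q\ln\left(1+\frac{z}{M+k-z}\right)\le\frac8q\cdot\frac{2q}{1-2q}\le32.
\]
Adding $u(k)-u(k-z)\le b$ gives $f_0(S)-f_0(S\setminus Z)\le\beta$, that is, $f_Z^-(S)=f_0(S)$.
By \Cref{lem:pair}, the factor on XOS valuations is at least $\sqrt{n\ln n}/(2\beta)$.

\emph{The subadditive construction.}
Now take $q=(nL)^{-1/3}$, $d=b+3$ and $\beta=4d$, and put
\[
F(S)=u(k)+2qk,\qquad G(S)=u(k-z)+\frac{2q}{1-q}\,(k-z).
\]
Both are submodular valuations, and $G$ depends only on $S\setminus Z$.
Let $f_0$ and $f_Z^-$ vanish on the empty set, and for $S\ne\emptyset$ define
\[
f_0(S)=3d+F(S),\qquad f_Z^-(S)=3d+\med\left\{G(S)-d,\ F(S),\ G(S)+d\right\}.
\]
Then $f_0$ is a nondecreasing concave function of $k$ with $f_0\ge F$, so it is as required in \Cref{lem:pair}.

\emph{The valuation $f_Z^-$ is subadditive.}
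For every nonempty $S$,
\[
G(S)+2d\le f_Z^-(S)\le G(S)+4d.
\]
In particular $f_Z^-$ is nonnegative, and $f_Z^-(Z)\le4d=\beta$ because $G(Z)=0$.
The median of three monotone functions is monotone, so $f_Z^-$ is a valuation.
For nonempty $S$ and $T$,
\[
f_Z^-(S\cup T)\le G(S\cup T)+4d\le\left(G(S)+2d\right)+\left(G(T)+2d\right)\le f_Z^-(S)+f_Z^-(T).
\]
If $S$ or $T$ is empty, this inequality is trivial.

\emph{Agreement in the subadditive construction.}
The coefficient in $G$ was chosen so that the mean of $z$ cancels:
\[
F(S)-G(S)=\left(u(k)-u(k-z)\right)+\frac{2q}{1-q}\,(z-qk).
\]
Let $S$ be typical.
The first term lies between $0$ and $b$.
Since $k\le n$ and $q^3nL=1$, the absolute value of the second is at most
\[
\frac{2q\left(\sqrt{2qnL}+L\right)}{1-q}=\frac{2\sqrt2+2qL}{1-q}.
\]
This is at most $3$ for large $n$, because $qL$ tends to $0$.
Hence $|F(S)-G(S)|\le d$, the median equals $F(S)$, and $f_Z^-(S)=f_0(S)$.
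By \Cref{lem:pair}, the factor on subadditive valuations is at least $qn/(8d)=n^{2/3}/(8dL^{1/3})$.
Since $L\le(c+2)\ln n$ and $d$ depends only on $c$, this is the second bound.
\end{proof}

The upper and lower bounds now meet for both classes.

\begin{corollary}[restatement of \Cref{ithm:optimal}]
\label{cor:optimal}
The best factor of a learner with polynomially many queries is $\Theta(n^{2/3}/\log^{1/3}n)$ on subadditive valuations and $\Theta(\sqrt{n\log n})$ on XOS valuations.
\end{corollary}

\begin{proof}
The upper bound for subadditive valuations is \Cref{thm:sharp}.
The upper bound for XOS valuations is \Cref{thm:fast} with $\delta=1/3$, since $H_n\le1+\ln n$.
\Cref{thm:lower} gives both lower bounds.
\end{proof}

\phantomsection\end{document}
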